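# A Short Proof of the Optimal One-Bit Threshold Classification for Weak-Signal Detection in Generalized Gaussian Noise over a Binary Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the one-bit threshold that maximizes the weak-signal noncentrality parameter in generalized Gaussian noise of shape $\beta$. The bits cross a binary channel whose two flipping probabilities do not sum to one. Wang, Zhu and Xu showed that the optimal threshold is zero for $\beta\le1$, and also for $\beta\le2$ if the channel is symmetric. Otherwise it is non-zero, smaller in magnitude than the noise scale, and unique (up to sign for a symmetric channel). A short, self-contained proof of the whole classification is given, including the monotonicity properties of the objective function. The objective is compared with the elementary function $-f''/f$, where $f$ is the noise density. Neither a gamma function inequality nor a numerical computation is required.

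**Keywords:** One-bit quantization, Fisher information, generalized Gaussian noise, binary channel, quasiconcavity

## I. Introduction

When a sensor reports a single bit, its threshold determines how much Fisher information (FI) reaches the receiver. In [1], the function describing this dependence for Gaussian noise and an error-free channel is shown to decrease away from the origin. In [2], the zero threshold is shown to be asymptotically optimal for the generalized likelihood ratio test (GLRT) under Gaussian noise and a binary symmetric channel (BSC).

Generalized Gaussian noise (GGN) behaves differently. In [3], the Rao test over a BSC is studied, and the objective is reported to peak at zero for shape $\beta\le2$ and to be bimodal for $\beta>2$. In [4], a second-derivative test at the origin shows that zero is locally the worst threshold for $\beta>2$. In [5], the global problem is settled for all shapes and for asymmetric as well as symmetric channels. In [6], monotonicity of the error-free objective serves as a hypothesis for lower bounds in one-bit mean estimation.

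### A. Related Work and Main Contributions

The result proved here is due to Wang, Zhu and Xu [5, Sec. III], and theirs is the only proof of the full classification that we know. They factor the derivative of the objective to isolate an auxiliary function containing a square root. They then differentiate that function twice and locate its stationary points in separate ranges of $\beta$. For $\beta>2$ they need an inequality for $\Gamma(1/\beta)$, which is verified using a MATLAB maximization and the numerical minimum of the gamma function.

Our contribution is a simpler proof. One comparison between the objective and $\rho=-f''/f$ gives the zero-threshold cases, the upper bound, and uniqueness for all $\beta>1$ at once. The square-root function and the gamma function inequality disappear, and the value of the normalizing constant of $f$ is never used.

Several ingredients have precedents. Studying a ratio through the ratio of derivatives is the idea of the l'Hospital-type monotonicity rules [7], [8], and $\rho$ arises by taking this step twice. The criterion of [4] is the counterpart at the origin of (10) below. The symmetry reduction appears in [5], as does the standard device of deducing uniqueness from the sign of the second derivative at stationary points. Every step is proved here, and none of these results is invoked.

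### B. Organization

Section II recalls the model and the design criterion. Section III states and proves the classification and derives a bisection algorithm. Section IV gives a numerical illustration, and Section V concludes. Two short propositions are proved in the Appendix.

## II. Problem Setup

This section fixes the model of [5]. At time $j$, sensor $i$ forms the bit

$$
b_{ij}=1\{h_{ij}\theta+w_{ij}\ge\tau_{ij}\},
$$

where $h_{ij}$ is known, and $\theta=0$ is tested against $\theta\ne0$. The noise samples are independent, with distribution function $F$ and density

$$
f(w)=\frac{\alpha\beta}{2\Gamma(1/\beta)}e^{-(\alpha|w|)^\beta},\qquad \alpha,\beta>0. \tag{1}
$$

Independently for each bit, the channel turns $0$ into $1$ with probability $q_0$ and $1$ into $0$ with probability $q_1$. We assume throughout that

$$
s=1-q_0-q_1\ne0 .
$$

If $s=0$, the output is independent of the input and every threshold gives zero information.

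The received bit equals $1$ with probability $p(h_{ij}\theta-\tau_{ij})$, where $p(x)=q_0+sF(x)$. This number lies strictly between $q_0$ and $1-q_1$, so $0<p<1$. The FI at $\theta=0$ is

$$
I(0)=s^2\sum_{i,j}h_{ij}^2\,G(-\tau_{ij}),\qquad G(x)=\frac{f^2(x)}{p(x)(1-p(x))}. \tag{2}
$$

In the standard weak-signal asymptotics, the performance of the GLRT and the Rao test is governed by the noncentrality parameter $\theta^2I(0)$ [9]. As in [5], a threshold $\tau$ is therefore called *optimal* if it maximizes $G(-\tau)$.

## III. Quantizer Design

This section determines all optimal thresholds. Put

$$
d=\frac{q_0-q_1}{2s},\qquad U(x)=F(x)-\frac12+d,\qquad D(x)=\frac1{4s^2}-U^2(x).
$$

Then $p=\frac12+sU$ and $D=p(1-p)/s^2>0$. We may replace $G$ by its positive multiple

$$
g=s^2G=\frac{f^2}{D}. \tag{3}
$$

Symmetry reduces the problem to $d\ge0$ and $x\ge0$.

**Proposition 1.** *Exchanging $q_0$ and $q_1$ replaces $d$ by $-d$ and $g(x)$ by $g(-x)$. If $d=0$, then $g$ is even. If $d>0$, then $g(x)>g(-x)$ for all $x>0$.*

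*Proof.* See Appendix A. ∎

The results of [5, Sec. III] can now be collected in one statement.

**Theorem 1.** *Let the noise have density (1), and let $q_0,q_1\in[0,1]$ with $q_0+q_1\neq1$. Suppose that $d\ge0$.*

*(i) If $0<\beta\le1$, or if $1<\beta\le2$ and $q_0=q_1$, then $G'<0$ on $(0,\infty)$. Zero is the only optimal threshold.*

*(ii) If $\beta>1$ and $q_0\ne q_1$, or if $\beta>2$ and $q_0=q_1$, there is a point $x^*$ such that $G'>0$ on $(0,x^*)$ and $G'<0$ on $(x^*,\infty)$. It satisfies*

$$
0<x^*<x_1:=\frac1\alpha\Big(\frac{\beta-1}{\beta}\Big)^{1/\beta}<\frac1\alpha . \tag{4}
$$

*The only optimal threshold is $-x^*$ when $q_0\ne q_1$. The optimal thresholds are exactly $\pm x^*$ when $q_0=q_1$.*

*For $d<0$, the same statements hold for the function $x\mapsto G(-x)$, and the optimal threshold changes sign.*

By Proposition 1 and the continuity of $g$, it suffices to prove (4) and the assertions about the sign of $g'$. From now on, $d\ge0$ and $x>0$. Since $U'=f$ and $D'=-2fU$,

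$$
g'=\frac{2f}{D}\,(f'+gU). \tag{5}
$$

We compare $g$ with a function that does not depend on the channel:

$$
\rho(x)=-\frac{f''(x)}{f(x)}=\alpha^2\beta\,(\alpha x)^{\beta-2}\big[\beta-1-\beta(\alpha x)^\beta\big]. \tag{6}
$$

It is negative on $(0,\infty)$ if $\beta\le1$, and negative on $(x_1,\infty)$ if $\beta>1$. Moreover,

$$
\rho'(x)=\alpha^3\beta(\beta-1)(\alpha x)^{\beta-3}\big[\beta-2-2\beta(\alpha x)^\beta\big]. \tag{7}
$$

Thus $\rho$ is strictly decreasing for $1<\beta\le2$. For $\beta>2$ it is first strictly increasing and then strictly decreasing. In both cases,

$$
\rho(x)>\min\{\rho(y),\rho(z)\}\qquad(0<y<x<z,\ \beta>1). \tag{8}
$$

The next proposition relates $g(x)$ to one value of $\rho$ on each side of $x$. It is obtained by freezing the factor $g$ in $f'+gU$ and differentiating.

**Proposition 2.** *Let $x>0$ and $c=g(x)$.*

*(a) If $g'(x)\ge0$, then $\rho(z)>c$ for some $z>x$.*

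*(b) If $\beta>1$, then for some $y\in(0,x)$,*

$$
f'(x)+cU(x)=cd+xf(y)\,[c-\rho(y)]. \tag{9}
$$

*Proof.* See Appendix B. ∎

By (5), the left side of (9) has the sign of $g'(x)$.

### A. Arbitrary Binary Channel

*1) $0<\beta\le1$.* Here $\rho<0<g$ on $(0,\infty)$, so Proposition 2(a) forces $g'<0$ there.

*2) $\beta>1$.* Since $\rho<0$ on $(x_1,\infty)$, Proposition 2(a) forces $g'<0$ on $[x_1,\infty)$.

Let $x>0$ be any stationary point of $g$, and put $c=g(x)$. Proposition 2(a) gives $z>x$ with $\rho(z)>c$. The left side of (9) vanishes and $cd\ge0$, so there is also $y\in(0,x)$ with $\rho(y)\ge c$. Hence $\rho(x)>c$ by (8). Differentiating (5) at this stationary point gives

$$
g''(x)=\frac{2f(x)}{D(x)}\big[f''(x)+cf(x)\big]=2c\,[c-\rho(x)]<0. \tag{10}
$$

Every stationary point in $(0,\infty)$ is therefore a strict local maximum. There is at most one, because between two of them $g$ would have a local minimum.

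Consequently, if $g'>0$ just to the right of the origin, then $g'$ has exactly one zero $x^*$ in $(0,\infty)$. This zero lies in $(0,x_1)$, and $g'$ is positive before it and negative after it. To prove part (ii), it remains only to check the sign of $g'$ near the origin.

### B. Binary Asymmetric Channel

Let $d>0$ and $\beta>1$. As $x\to0^+$, we have $f'(x)=O(x^{\beta-1})$, so

$$
f'(x)+g(x)U(x)\to g(0)\,d>0 .
$$

By (5), $g'>0$ just to the right of the origin, and part (ii) follows in this case.

### C. BSC

*1) $1<\beta\le2$.* Suppose that $g'(x)\ge0$ for some $x>0$. Since $d=0$, Proposition 2 gives $0<y<x<z$ with

$$
\rho(y)\le g(x)<\rho(z).
$$

This is impossible because $\rho$ is decreasing. Hence $g'<0$ on $(0,\infty)$, which completes part (i).

*2) $\beta>2$.* As $x\to0^+$, we have $f'(x)/x\to0$ and $U(x)/x\to f(0)$, so

$$
\frac{f'(x)+g(x)U(x)}{x}\to g(0)f(0)>0 .
$$

Again $g'>0$ just to the right of the origin. This completes part (ii) and the proof of Theorem 1. ∎

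### D. Optimal Threshold Calculation

In case (ii) with $d\ge0$, the only stationary point of $G$ in $(0,1/\alpha)$ is a global maximizer. This is the property on which the gradient method of [5] rests. It also permits bisection, whose cost is explicit.

> **Algorithm 1: Bisection**
>
> 1. Set $a=0$ and $b=1/\alpha$.
> 2. Set $m=(a+b)/2$. If $f'(m)+g(m)U(m)>0$, replace $a$ by $m$. Otherwise replace $b$ by $m$.
> 3. After $n$ executions of step 2, return $(a+b)/2$.

By (5) and Theorem 1, each step preserves $a<x^*\le b$. The output is therefore within $2^{-n-1}/\alpha$ of $x^*$. In exact arithmetic, an error of at most $\varepsilon/\alpha$, where $0<\varepsilon<1$, requires at most $\lceil\log_2(1/\varepsilon)\rceil$ evaluations each of $f$, $f'$ and $F$. This count does not depend on $\beta$, $q_0$ or $q_1$.

## IV. Numerical Example

The following check illustrates the formulas and plays no part in the proof. For $\alpha=1$, $\beta=2$ and $(q_0,q_1)=(0.7,0)$, Table I of [5] lists $x^*=0.3682$. Here $s=0.3$ and $d=7/6$, and at the listed point

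$$
f\approx0.4927,\qquad U\approx1.3654,\qquad D\approx0.9135,\qquad g\approx0.2657 .
$$

Thus $f'\approx-0.3628$ and $gU\approx0.3628$, so (5) vanishes to this precision. Also $\rho\approx1.458>g$ and $x^*<x_1\approx0.7071$, in agreement with (10) and (4).

## V. Conclusion

For GGN and any binary channel with $q_0+q_1\ne1$, the classification of [5] follows from the shape of $\rho=-f''/f$ and the behavior of the objective near the origin. Negativity of $\rho$ gives the zero threshold for $\beta\le1$. For $\beta>1$, it bounds the magnitude of the threshold by $x_1$, the positive inflection point of the density. Monotonicity of $\rho$ gives the zero threshold for the BSC when $1<\beta\le2$. Unimodality of $\rho$ gives uniqueness in all remaining cases, up to sign for the BSC.

## Appendix: Proof of Propositions

### A. Proposition 1

The function $F-\frac12$ is odd and $f$ is even. Exchanging $q_0$ and $q_1$ fixes $s$ and negates $d$. It therefore replaces $U(x)$ by $-U(-x)$, and $g(x)$ by $g(-x)$. Furthermore,

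$$
D(-x)-D(x)=U^2(x)-U^2(-x)=4d\big(F(x)-\tfrac12\big).
$$

For $x>0$ this is zero if $d=0$ and positive if $d>0$. The remaining assertions follow from (3). ∎

### B. Proposition 2

Keep $c=g(x)>0$ fixed, and define for $t>0$

$$
W(t)=f^2(t)-cD(t),\qquad V(t)=f'(t)+cU(t).
$$

Then

$$
W(x)=0,\qquad W'=2fV,\qquad V'=f\,(c-\rho).
$$

(a) By (5), $V(x)\ge0$. Suppose that $\rho\le c$ on $(x,\infty)$. Then $V'\ge0$ there, and $V'(t)>0$ for large $t$ because $\rho$ is eventually negative. Hence $V\ge0$ on $[x,\infty)$, and $V(t)>0$ for large $t$. It follows that $W$ is nondecreasing on $[x,\infty)$ and eventually exceeds a positive constant. This contradicts $W(t)<f^2(t)\to0$ as $t\to\infty$.

(b) For $\beta>1$ we have $f'(0^+)=0$, so $V$ extends continuously to $[0,x]$ with $V(0)=cd$. The mean value theorem gives $V(x)=cd+xV'(y)$ for some $y\in(0,x)$, which is (9). ∎
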